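# A Counting Proof That Minimizing Subsidies in House Allocation Is Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In house allocation with subsidies, each of $n$ agents receives one of $m$ houses and a non-negative payment, and the aim is to remove all envy as cheaply as possible. Dai, Li, Wu and Zhang proved that the decision version of this problem is NP-complete even for binary utilities. We give a shorter proof by a direct reduction from Clique. Its correctness follows from counting the vacant houses, with no exchange argument and no theory of envy-freeable allocations. The reduction also gives W[1]-hardness for the parameter $m-n$. We then derive both tractability results of Dai et al. from one matching lemma, and extend polynomial-time solvability for general rational utilities from two agent types to any fixed number of types.

## 1 Introduction

House allocation asks for an assignment of distinct indivisible objects to agents, one object each. An assignment is envy-free if nobody would rather have someone else's house. Such an assignment need not exist, and Gan et al. [7] showed how to decide in polynomial time whether it does.

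If the agents may also receive money, envy can always be removed [10], and the issue becomes the cost. Choo et al. [2] proved that minimizing the total subsidy is NP-hard. The main theorem of Dai et al. [3] is that hardness persists when all utilities are $0$ or $1$. Their proof first brings an envy-free outcome into a normal form, using the characterization of envy-freeable allocations in [10] and an exchange of houses. Their two algorithms likewise begin with a structural description of the allocation. This suggests a question.

> *Can these results be proved without working out which agent occupies which house?*

### 1.1 Our Contributions

**NP-hardness.** We reprove the main theorem [3, Theorem 3.5] in full (Theorem 3.2). We keep two devices from the reduction in [3]: a private house for each agent of one group, and a block of houses too small for the other group. The simplification is in the analysis. We arrange that exactly $r$ houses stay vacant, where $r$ is the size of the desired clique. One inequality, valid in every envy-free outcome as it stands, then produces the clique. The only outside fact used is the NP-hardness of Clique. Since $m-n=r$, we also obtain W[1]-hardness for the parameter $m-n$ (Corollary 3.3).

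**Fixed Parameter Tractability.** For $k$ types of agents with binary utilities, and input given by types, we find an optimal outcome in $O(k^3 4^k+n+m)$ time (Theorem 4.2). This meets the bound $(k\cdot 2^{2k})^{1+o(1)}+O(n+m)$ of [3, Theorem 4.5]. The proof dispenses with the maximum-matching lemma, the graph decomposition and the almost-linear-time flow algorithm used there.

**Polynomial Time Algorithm.** For $k$ types of agents with general utilities, we find an optimal outcome with $O((km)^k m^3)$ arithmetic operations (Theorem 5.2). For $k=2$ this is $O(m^5)$, compared with $O(m^7)$ for the algorithm of [3, Theorem 5.5]. The case of more than two types was left open in [3], and our bound is polynomial for each fixed $k$.

The proof of the main theorem is contained in Section 3 and is independent of the later sections. We do not revisit the conditional inapproximability result of [3].

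### 1.2 Other Related Works

Without money, Kamiyama et al. [11] proved that maximizing the number of envy-free agents is NP-hard for binary utilities. Like [3], they reduce from Minimum $k$-Union and normalize the allocation by exchanges. Madathil et al. [13] gave a reduction from Clique for the same problem. Our count compares a set of agents with the set of houses they like. It is close in spirit to the reduction from Clique to Hall Set by Gaspers et al. [8].

The ingredients of our algorithms also have precedents. Dai et al. [3] note that agents of one type have equal final utility. Bredereck et al. [1] enumerate these utilities to obtain a pseudopolynomial algorithm in a model with budgeted transfers. Teh et al. [14, Section 6] recover the subsidy attached to a house from the final utilities, using the formula that appears in our Lemma 4.1. What we add is a short list of candidates for the optimal final utilities. The argument by tight constraints in Lemma 5.2 is the standard one behind the longest-path subsidies of Halpern and Shah [10].

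## 2 Preliminaries

An instance consists of a set $N$ of $n$ agents, a set $H$ of $m\ge n$ houses, and utilities $v_i:H\to\mathbb R_{\ge0}$ for $i\in N$. It is *binary* if all utilities lie in $\{0,1\}$. In that case, agent $i$ *likes* house $h$ if $v_i(h)=1$.

An *allocation* $\mathbf A=(A_i)_{i\in N}$ gives the agents distinct houses. The other $m-n$ houses are *vacant*. An *outcome* is a pair $(\mathbf A,\mathbf P)$, where $\mathbf P=(p_i)_{i\in N}$ is a vector of non-negative real subsidies. The *final utility* of agent $i$ is $v_i(A_i)+p_i$.

**Definition 2.1 (EF Outcome).** An outcome is *envy-free* (EF) if
$$v_i(A_i)+p_i\ \ge\ v_i(A_j)+p_j\qquad\text{for all } i,j\in N. \tag{1}$$
An EF outcome is *optimal* if its total subsidy $\sum_i p_i$ is least among all EF outcomes.

Sections 4 and 5 use the fact that an optimal outcome exists. Indeed, an allocation that maximizes $\sum_i v_i(A_i)$ admits subsidies satisfying (1) [10, Theorem 1]. The minimum is attained because there are finitely many allocations, and for each of them (1) defines a closed subset of $\mathbb R^N_{\ge 0}$.

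## 3 Binary Utility Functions

### 3.1 Structural Properties

We need just one property. In this section it serves only to show membership in NP.

**Observation 3.1.** *In a binary instance, an EF outcome remains EF when every subsidy is rounded down to an integer.*

*Proof.* Take the floor of both sides of (1). ∎

### 3.2 Hardness

**Theorem 3.2 (Dai et al. [3]).** *Given a binary instance and a positive integer $\gamma$, it is NP-complete to decide whether some EF outcome has total subsidy at most $\gamma$.*

*Proof.* By Observation 3.1, an allocation with integer subsidies in $[0,\gamma]$ serves as a certificate, so the problem is in NP.

We reduce from the NP-complete problem Clique [12], which asks whether a simple graph $G=(V,E)$ has $r$ pairwise adjacent vertices. We may assume that $2\le r<|V|$ and $\binom r2\le|E|$, since the other cases are trivial. Build the following instance.

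- There is a house $h_x$ for each vertex $x$, a house $h_e$ for each edge $e$, and a set $B$ of $r+1$ further houses.
- For each edge $e=\{x,y\}$ there is an agent $a_e$, who likes exactly $h_e$, $h_x$ and $h_y$.
- There is a set $D$ of $|V|+1$ further agents, who like exactly the houses in $B$.

The construction takes polynomial time, and every allocation leaves exactly $m-n=r$ houses vacant. Set
$$\gamma=\bigl(|V|-r\bigr)+\Bigl(|E|-\tbinom r2\Bigr)\ \ge\ 1 .$$
Call an agent *paid* if her subsidy is at least $1$, and *unpaid* otherwise.

$(\Rightarrow)$ Let $C$ be a clique of size $r$. Give each $a_e$ the house $h_e$, and give the agents of $D$ the houses in $B\cup\{h_x:x\notin C\}$. Pay $1$ to the occupant of each $h_x$ with $x\notin C$ and of each $h_e$ with $e\not\subseteq C$, and pay nothing else. The total is $\gamma$.

All final utilities are at least $1$ and all subsidies are at most $1$. Hence an envious agent would have to like the house of a paid agent. The only agents who like such a house are the $a_e$ with $e\not\subseteq C$. They have final utility $2$, so they envy nobody.

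$(\Leftarrow)$ Take any EF outcome with total subsidy at most $\gamma$. Since $|B|>r$, some house of $B$ is occupied. By (1),
$$\text{every agent of } D \text{ housed outside } B \text{ is paid.} \tag{2}$$
There are at least $|D|-|B|=|V|-r$ such agents, so at most $|E|-\binom r2$ edge agents are paid. Let $F$ be the set of edges whose agents are unpaid, and let $C$ be the set of their endpoints. Then $|F|\ge\binom r2$.

The agents $a_e$ with $e\in F$ together like exactly $|F|+|C|$ houses, all outside $B$. These agents have final utility below $2$, so by (1) any occupant of one of these houses is unpaid. By (2) the occupant is not in $D$, so she is one of the $|F|$ unpaid edge agents. As only $r$ houses are vacant,
$$|F|+|C|\ \le\ |F|+r .$$
Thus at least $\binom r2$ edges lie on at most $r$ vertices, and $C$ is a clique of size $r$. ∎

The allocation built from a clique gives a liked house to $|E|+|B|$ agents, which is the largest possible number. So the problem stays NP-hard if the allocation is also required to be Pareto optimal.

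Choo et al. [2] solve the problem in polynomial time for each fixed value of $m-n$. Our reduction shows that this cannot be improved to fixed-parameter tractability unless $\mathrm{FPT}=\mathrm W[1]$.

**Corollary 3.3.** *The problem in Theorem 3.2 is W[1]-hard when parameterized by $m-n$.*

*Proof.* Clique is W[1]-hard when parameterized by $r$ [5], and the reduction has $m-n=r$. ∎

## 4 $k$ Types of Agents

Let $N$ be partitioned into non-empty types $N_1,\dots,N_k$, where all agents in $N_t$ have the utility function $w_t$. For the moment, utilities need not be binary.

An outcome has *levels* $u\in\mathbb R^k$ if every agent in $N_t$ has final utility $u_t$, for each $t$. Every EF outcome has levels, as one sees by applying (1) in both directions to two agents of the same type. Given $u$, define the *cost* of a house $h$ by
$$\pi_u(h)=\min_{1\le s\le k}\bigl(u_s-w_s(h)\bigr).$$
Let $G_u$ be the bipartite graph that joins an agent $i\in N_t$ to a house $h$ when $u_t-w_t(h)=\pi_u(h)\ge0$.

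**Lemma 4.1.** *A pair $(\mathbf A,\mathbf P)$ is an EF outcome with levels $u$ if and only if $\mathbf A$ is a matching of $G_u$ that covers $N$ and $p_i=\pi_u(A_i)$ for all $i$.*

*Proof.* Having levels $u$ means that $p_i=u_t-w_t(A_i)$ for all $t$ and all $i\in N_t$. Given this, nobody envies $i$ exactly when $p_i\le u_s-w_s(A_i)$ for every $s$. Equality holds for $s=t$, so this condition says that $p_i=\pi_u(A_i)$. The only other requirement is $p_i\ge0$. ∎

**The Algorithm.** Take a list of vectors that contains the levels of some optimal outcome. For each $u$ in the list, find a cheapest matching of $G_u$ that covers $N$, if there is one. Return the cheapest of these matchings, with subsidies $p_i=\pi_u(A_i)$. By Lemma 4.1 the result is an optimal outcome. It remains to supply the list.

The running time below, like the one in [3], is in general too small for reading an $n\times m$ utility matrix. We therefore take the input to be *given by types*: it lists the type of each agent and the $k$-bit vector $(w_t(h))_t$ of each house, each in one machine word.

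**Theorem 4.2.** *For a binary instance with $k$ types of agents, given by types, an optimal outcome can be found in $O(k^3 4^k+n+m)$ time.*

*Proof.* By Observation 3.1, some optimal outcome has integer subsidies. One of them is $0$, since otherwise all could be lowered by $1$. An agent with subsidy $0$ has final utility at most $1$, so by (1) no subsidy exceeds $1$. If all subsidies are $0$, the levels lie in $\{0,1\}^k$. Otherwise (1) makes every final utility at least $1$, and the levels lie in $\{1,2\}^k$. We use the list $\{0,1\}^k\cup\{1,2\}^k$.

To find the matchings quickly, group the houses into at most $2^k$ classes by their vectors. For each $u$, matchings of $G_u$ are represented by integral flows in a network
$$\text{source}\to\text{types}\to\text{classes}\to\text{sink}$$
with $O(k2^k)$ arcs. The outer arcs have the sizes of the types and classes as capacities. The middle arcs follow $G_u$ and are uncapacitated.

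Every non-isolated house costs $0$, $1$ or $2$. For $c=0,1,2$ in turn, open the sink arcs of the classes of cost $c$ and augment the current flow to a maximum one. Augmenting paths never reduce the flow on a sink arc. Hence, for each $c$, the final matching uses as many houses of cost at most $c$ as any matching of $G_u$. It therefore covers $N$ if any matching does, and is then a cheapest such matching.

We augment by Dinic's algorithm [4]. In a network with $a$ arcs whose simple residual paths have at most $\ell$ arcs, it runs at most $\ell$ phases of $O(\ell a)$ time each (see also [9]). Here $\ell=O(k)$, because the inner vertices of a path alternate between types and classes. So each of the at most $2^{k+1}$ vectors $u$ takes $O(k^3 2^k)$ time. Grouping the input and expanding the best flow into an outcome are done once, in $O(n+m+k2^k)$ time. ∎

## 5 A Fixed Number of Types with General Utilities

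For general utilities we run the same algorithm with a different list. Introduce a formal type $0$, with $u_0=0$ and $w_0\equiv0$.

**Example 5.1.** For two types, the list will consist of the following vectors, where $g$ and $h$ range over $H$ and $d=w_1-w_2$:
$$\bigl(w_1(g),\,w_2(h)\bigr),\qquad \bigl(w_1(g),\,w_1(g)-d(h)\bigr),\qquad \bigl(w_2(g)+d(h),\,w_2(g)\bigr).$$
The first form covers outcomes in which both types contain an agent with subsidy $0$. In the other two, such an agent fixes one level, and an indifference between the types fixes the other.

**Lemma 5.2.** *Let $u$ be the levels of an optimal outcome, and let $S\subseteq\{1,\dots,k\}$ be non-empty. Then there are $t\in S$, $s\in\{0,\dots,k\}\setminus S$ and $h\in H$ such that*
$$u_t=u_s+w_t(h)-w_s(h). \tag{3}$$

*Proof.* Try to lower by a small $\varepsilon>0$ the subsidy of every agent whose type is in $S$. By optimality, some constraint that holds with equality prevents this. There are two possibilities.

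- An agent $i$ of a type $t\in S$ has $p_i=0$. Then (3) holds with $s=0$ and $h=A_i$.
- Inequality (1) is tight for an agent $i$ of a type $t\in S$ and an agent $j$ of a type $s\notin S$. Then $u_t=w_t(A_j)+p_j$ and $p_j=u_s-w_s(A_j)$, so (3) holds with $h=A_j$. ∎

**Theorem 5.3.** *For $k$ types of agents with arbitrary non-negative utilities, an optimal outcome can be found with $O((km)^k m^3)$ arithmetic operations. For fixed $k$ and rational utilities, the running time is polynomial.*

*Proof.* Let $u$ be the levels of an optimal outcome. Apply Lemma 5.2 to $S=\{1,\dots,k\}$, delete the resulting type $t$ from $S$, and repeat until $S$ is empty. Each type $t$ thereby receives a pair $(s,h)$ satisfying (3), where $s$ is $0$ or a type deleted earlier. The arcs $t\to s$ form a tree rooted at $0$, and the equations (3) determine $u$ from the root outwards.

There are at most $(km)^k$ ways to choose such a tree together with one house per type. Our list consists of the vectors they determine. For each vector, we build $G_u$ and solve the minimum-cost matching problem with $O(m^3)$ operations [6]. Every candidate level is a signed sum of at most $2k$ input values, so for rational utilities all numbers have polynomial length. ∎

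## 6 Conclusion and Open Problems

Hardness for binary utilities follows from one count: the unpaid edge agents can like at most $m-n$ more houses than their own number. The tractable cases follow from fixing the final utilities, after which only a matching problem remains. For general utilities, the exponent of our running time grows with the number $k$ of types. We leave open whether that case is fixed-parameter tractable in $k$.
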